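# A Short Proof of the Quadratic Bound for Lowering the Diameter of a Tree

Claude

*Autonomous unpublished manuscript*

The edges of a tree $T=(V,E)$ may be shortened continuously, down to length zero, at a nonnegative cost per unit that depends on the edge. Chepoi, Noltemeier, and Vaxès proved that $O(|V|^2)$ arithmetic operations suffice to reach a prescribed diameter at minimum cost, or a minimum diameter within a prescribed budget, and likewise for the eccentricity of a given point. We give a short self-contained proof of their theorem. With each vertex and each edge we associate an auxiliary problem that is solved by merging sorted lists. An application of the intermediate value theorem then shows that one of the resulting solutions is optimal for the diameter.

**Keywords:** network upgrade; diameter; eccentricity; trees; dynamic programming

## 1. THE LOWERING PROBLEMS

Let $T=(V,E)$ be a tree with $n\ge 2$ vertices, in which each edge $e$ has a length $l(e)\ge 0$ and a unit cost $c(e)\ge 0$. A *lowering* is a vector $x$ with $0\le x(e)\le l(e)$ for all $e\in E$. It costs $c\cdot x=\sum_{e\in E}c(e)x(e)$ and leaves the edge $e$ with length $y_e(x):=l(e)-x(e)$. For these new lengths, let $\operatorname{diam}(x)$ be the length of a longest path, and let $\operatorname{ecc}_s(x)$ be the length of a longest path starting at $s$. The *diameter lowering problems* are the following.

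PROBLEM DLP: Given $D\ge 0$, minimize $c\cdot x$ over the lowerings with $\operatorname{diam}(x)\le D$.

PROBLEM DLP\*: Given $B\ge 0$, minimize $\operatorname{diam}(x)$ over the lowerings with $c\cdot x\le B$.

The *eccentricity lowering problems* ELP and ELP\* are obtained by writing $\operatorname{ecc}_s$, for a given point $s$, in place of $\operatorname{diam}$. If $s$ lies inside an edge, the edge is subdivided at $s$ and both parts inherit its unit cost, so we regard $s$ as a vertex. Running times count arithmetic operations and comparisons.

Chepoi, Noltemeier, and Vaxès [4] solved all four problems in $O(n^2)$ time. They treat the ELP problems by a sequence of minimum cuts, justified by an exchange argument, and update these cuts while $s$ moves along an edge. They then prove that the optimum is convex in $s$ on each edge and quasiconvex on the tree, and locate the best $s$ by a search through level sets. We know of no other proof of the quadratic bound for the DLP problems. The version in which each edge is lowered either fully or not at all is NP-hard on trees [5]. For a prescribed vertex $s$, see also [7] for trees with vertex weights and [9] for hardness in general networks.

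In this paper, we reprove the theorem of [4], with the same time bound. We keep from [4] the idea of looking at the midpoint of a longest path, but we never move this point or compute a cut. Instead, we consider for each edge $e$ the relaxation in which *only the paths through $e$* count. For a suitable $e$, either the solution of this relaxation or the ELP solution at an end of $e$ is optimal for the diameter. This observation replaces the analysis in Sections 3 and 4 of [4], and it covers DLP and DLP\* at once.

The remaining tools are standard. Cost functions like ours are the project cost curves of Fulkerson [6], and their composition in series and in parallel is familiar from flow and tension problems [1, 3]. Tabulating a quantity on both sides of every edge of a tree is the method of Rosenthal and Pino [8]; Ben-Moshe et al. [2] use it to find the best central vertex in a different budget model. No result of these papers is assumed below.

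Section 2 solves the ELP problems and the edge relaxations. Section 3 derives the solution of the DLP problems.

## 2. SOLVING THE VERTEX AND EDGE PROBLEMS

We may suppose that all degrees in $T$ are at most three. Indeed, a vertex of degree $d>3$ can be replaced by a path of $d-2$ vertices of degree three, joined by edges of length and cost zero. This at most doubles $n$ and preserves the lowerings, their costs, and all distances.

For an edge $uv$, let $h_{uv}(x)$ be the length of a longest path that starts at $v$ and avoids $uv$. Let $L_{uv}(x)$ be the length of a longest path that contains $uv$. Writing $N(v)$ for the set of neighbors of $v$, we have

$$h_{uv}=\max\{y_{vw}+h_{vw}: w\in N(v),\ w\ne u\},\tag{1}$$

$$\operatorname{ecc}_s=\max\{y_{sw}+h_{sw}: w\in N(s)\},\tag{2}$$

$$L_{uv}=h_{vu}+(y_{uv}+h_{uv}).\tag{3}$$

An empty maximum is $0$, and a maximum of three terms is taken two at a time. We call the functions occurring in these formulas, intermediate results included, *criteria*. There are $O(n)$ of them. Each is built from $0$ and the $y_e$ by sums and maxima, so it is nonnegative, continuous, and convex, and it vanishes at $x=l$. Moreover, the two operands of each sum or maximum involve disjoint sets of edges.

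For a criterion $\mu$ and numbers $t,B\ge 0$, consider the problems

$$\mathrm P(\mu,t):\ \min\{c\cdot x:\mu(x)\le t\},\qquad \mathrm P^*(\mu,B):\ \min\{\mu(x):c\cdot x\le B\},$$

where $x$ ranges over the lowerings. For $\mu=\operatorname{ecc}_s$, these are the ELP problems. Let $f_\mu(t)$ be the optimal value of $\mathrm P(\mu,t)$. Two operands $\mu,\nu$ can be lowered independently, and therefore

$$f_{\max\{\mu,\nu\}}(t)=f_\mu(t)+f_\nu(t),\qquad f_{\mu+\nu}(t)=\min_{0\le \alpha\le t}\,[f_\mu(\alpha)+f_\nu(t-\alpha)].\tag{4}$$

A *staircase* is a list of rectangles, called *steps*, with widths $w_i\ge 0$ and heights $p_1\ge p_2\ge\dots\ge 0$. The steps stand side by side on the horizontal axis, starting at $0$. The staircase *represents* the function whose value at $t\ge0$ is its area to the right of $t$. For example, the empty staircase represents $f_0=0$, and a single step of width $l(e)$ and height $c(e)$ represents $f_{y_e}(t)=c(e)\max\{0,l(e)-t\}$.

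**Lemma 1.** *Let $\mu,\nu$ be the operands of a sum or maximum, and suppose that $f_\mu$ and $f_\nu$ are represented by staircases with $j$ and $k$ steps. Then both functions in (4) are represented by staircases with at most $j+k$ steps, computable in $O(j+k+1)$ time. The staircase for $\mu+\nu$ consists of the given steps, sorted by height. The minimum in (4) is attained when $\alpha$ is the total width that the steps of $\mu$ occupy to the left of $t$ in this staircase.*

**Proof.** For the maximum, merge the two sorted lists of right ends of steps. They determine at most $j+k$ intervals, on each of which both staircases have constant height (possibly zero). Adding the two heights on each interval gives a staircase representing $f_\mu+f_\nu$.

For the sum, observe that a function $f$ represented by a staircase satisfies

$$f(t)=\min\Big\{\sum_i p_i(w_i-t_i):\ 0\le t_i\le w_i,\ \sum_i t_i\le t\Big\}.\tag{5}$$

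Indeed, the largest area of total width at most $t$ is removed by taking the highest steps first, that is, by letting $t_i$ be the width of the part of step $i$ to the left of $t$. Substitute (5) for $f_\mu(\alpha)$ and $f_\nu(t-\alpha)$ in (4). The result is the minimum (5) taken over all $j+k$ steps together. Hence $f_{\mu+\nu}$ is represented by the two lists merged by height, and an optimal $\alpha$ is the sum of the optimal $t_i$ over the steps of $\mu$. ■

Once the staircases are known, the following procedure recovers a solution of $\mathrm P(\mu,t)$. It starts from $x=0$ and does nothing when $\mu=0$.

**Algorithm 1** LOWER$(\mu,t)$

```
if μ = y_e then
    x(e) := max{0, l(e) − t}
else if μ = max{μ', μ''} then
    LOWER(μ', t);  LOWER(μ'', t)
else if μ = μ' + μ'' then
    compute α as in Lemma 1
    LOWER(μ', α);  LOWER(μ'', t − α)
```

**Proposition 1.** *After $O(n^2)$ preprocessing, each problem $\mathrm P(\mu,t)$ or $\mathrm P^*(\mu,B)$, where $\mu$ is one of the criteria $\operatorname{ecc}_s$ or $L_e$, can be solved in $O(n)$ time.*

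**Proof.** Compute and store the staircases of all criteria, following (1)–(3). This is not circular, because the right side of (1) refers to smaller subtrees than the left side. By Lemma 1 and induction, the staircase of a criterion has at most as many steps as the criterion involves edges. Thus each of the $O(n)$ staircases takes $O(n)$ time. For every sum $y_{uv}+h_{uv}$, store also the position $\tau_{uv}$ at which the single step of $y_{uv}$ begins in the merged staircase.

By (4) and induction, LOWER$(\mu,t)$ achieves $\mu(x)\le t$ at cost $f_\mu(t)$, so it solves $\mathrm P(\mu,t)$. It reaches each edge once and makes $O(n)$ calls in all. At a sum $y_{uv}+h_{uv}$ with current bound $t$, Lemma 1 gives

$$\alpha=\min\{l(uv),\max\{0,t-\tau_{uv}\}\}$$

in constant time. The only other sum is the outer one in (3). It occurs at most once, and its $\alpha$ is found by scanning one staircase. The total time is therefore $O(n)$.

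To solve $\mathrm P^*(\mu,B)$, scan the staircase of $\mu$ for the least $t\ge0$ with $f_\mu(t)\le B$, and solve $\mathrm P(\mu,t)$. The result is optimal: any lowering $z$ with $c\cdot z\le B$ has $f_\mu(\mu(z))\le B$, and hence $\mu(z)\ge t$. ■

## 3. A QUADRATIC ALGORITHM FOR THE DIAMETER

We associate a *candidate* lowering with each vertex $s$ and each edge $e$:

- For DLP, let $x_s$ solve $\mathrm P(\operatorname{ecc}_s,D/2)$ and let $x_e$ solve $\mathrm P(L_e,D)$.
- For DLP\*, let $x_s$ solve $\mathrm P^*(\operatorname{ecc}_s,B)$ and let $x_e$ solve $\mathrm P^*(L_e,B)$.

When one of these problems has several optimal solutions, any of them may be taken.

**Proposition 2.** *For each of DLP and DLP\*, one of the candidates is an optimal solution.*

**Proof.** Let $x^*$ be an optimal solution, which exists by compactness. For DLP put $B:=c\cdot x^*$, and for DLP\* put $D:=\operatorname{diam}(x^*)$. In both cases $x^*$ has cost at most $B$ and diameter at most $D$, and every lowering with these two properties is optimal. Also, in both cases the definition of the candidates gives:

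(i) If some lowering of cost at most $B$ has $\operatorname{ecc}_s\le D/2$, then $x_s$ is such a lowering.

(ii) If some lowering of cost at most $B$ has $L_e\le D$, then $x_e$ is such a lowering.

In the tree lowered by $x^*$, take a longest path with at least one edge, and let $e=uv$ be an edge of this path containing its midpoint. Write $a:=h_{vu}$ and $b:=h_{uv}$, so that

$$L_e=a+y_e+b,\qquad \operatorname{ecc}_u=\max\{a,\ y_e+b\}.$$

Deleting $e$ leaves two parts of the path, each of length at most $D/2$. Their lengths are $a(x^*)$ and $b(x^*)$, since otherwise replacing one of them would give a longer path. Hence $a(x^*)\le D/2$ and $b(x^*)\le D/2$.

The inequalities

$$c\cdot z\le B,\qquad L_e(z)\le D\tag{6}$$

hold for $z=x^*$, and so by (ii) for $z=x_e$. Since $L_e$ is convex, they hold on the whole segment between $x^*$ and $x_e$.

CASE 1. $a(x_e)\le D/2$ and $b(x_e)\le D/2$. In the tree lowered by $x_e$, the paths through $e$ have length at most $D$ by (6). Any other path lies on one side of $e$, so its length is at most $2a(x_e)$ or $2b(x_e)$, and thus at most $D$. Therefore $x_e$ is optimal.

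CASE 2. Otherwise, by symmetry, $a(x_e)>D/2$. Since $a$ is continuous and $a(x^*)\le D/2$, some point $z$ of the segment has $a(z)=D/2$. By (6), $z$ costs at most $B$ and $y_e(z)+b(z)\le D/2$, whence $\operatorname{ecc}_u(z)\le D/2$. By (i), $x_u$ costs at most $B$ and brings every vertex within distance $D/2$ of $u$. Thus $\operatorname{diam}(x_u)\le D$, and $x_u$ is optimal. ■

Both kinds of candidates are needed. Take unit costs and $D=1$. If $T$ is a single edge of length $2$, only the edge candidate is optimal. If $T$ is a star with three edges of length $1$, every edge candidate has diameter $2$.

Proposition 2 proves the correctness of the following algorithm.

**Algorithm 2** DIAMETER

```
compute the staircases of all criteria
for each vertex and each edge of T do
    compute its candidate x, the cost c·x, and diam(x)
discard the candidates violating the given bound (D or B)
return a remaining candidate of least cost (DLP)
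    or of least diameter (DLP*)
```

By Proposition 1, the staircases and the $2n-1$ candidates are found in $O(n^2)$ time. The cost and the diameter of a candidate take $O(n)$ time, since $\operatorname{diam}(x)=\max_e L_e(x)$ can be evaluated from (1) and (3). As Proposition 1 also covers the ELP problems, we have proved the theorem of [4]:

**Theorem.** *On a tree $T=(V,E)$ with nonnegative edge lengths and unit costs, an optimal lowering for any of the problems DLP, DLP\*, ELP, and ELP\* can be computed in $O(|V|^2)$ time.*

## REFERENCES

[1] B. Bachelet and P. Mahey, Minimum convex-cost tension problems on series-parallel graphs, *RAIRO Oper Res* 37 (2003), 221–234.

[2] B. Ben-Moshe, M. Elkin, L.-A. Gottlieb, and E. Omri, Optimizing budget allocation for center and median points, *Theor Comput Sci* 627 (2016), 13–25.

[3] H. Booth and R.E. Tarjan, Finding the minimum-cost maximum flow in a series-parallel network, *J Algorithms* 15 (1993), 416–446.

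[4] V. Chepoi, H. Noltemeier, and Y. Vaxès, Upgrading trees under diameter and budget constraints, *Networks* 41 (2003), 24–35.

[5] K.U. Drangmeister, S.O. Krumke, M.V. Marathe, H. Noltemeier, and S.S. Ravi, Modifying edges of a network to obtain short subgraphs, *Theor Comput Sci* 203 (1998), 91–121.

[6] D.R. Fulkerson, A network flow computation for project cost curves, *Mgmt Sci* 7 (1961), 167–178.

[7] K.T. Nguyen, Reverse 1-center problem on weighted trees, *Optimization* 65 (2016), 253–264.

[8] A. Rosenthal and J.A. Pino, A generalized algorithm for centrality problems on trees, *J ACM* 36 (1989), 349–361.

[9] J.Z. Zhang, X.G. Yang, and M.C. Cai, A network improvement problem under different norms, *Comput Optim Appl* 27 (2004), 305–319.
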